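# SHARP SOLVABILITY AND HÖLDER SENSITIVITY FOR A SYSTEM OF PARAMETRIC NONLINEAR QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

The system of parametric quasivariational inequalities of Liu, Zhu, Kang, and Kim is studied in a Hilbert space. Its set-valued part is maximal monotone, and its single-valued part is $\mu$-strongly monotone and $L$-Lipschitz continuous, where $0<\mu<L$. In dimension at least two, the system is shown to be uniquely solvable for all such data if and only if its constants $\rho,\beta$ satisfy $L^2(\rho+\beta)^2-\mu^2(\rho-\beta)^2\le4\mu(\rho+\beta)$. Under strict inequality the solution is Lipschitz stable. Under equality it is Hölder stable with the exponent $(\sqrt{2L}-\sqrt{L-\mu})/(\sqrt{2L}+\sqrt{L-\mu})$, which is best possible for this class in dimension at least two. An iterative algorithm with errors is proved to converge strongly on the whole range.

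## 1. Introduction

Verma [15] introduced a system of two variational inequalities coupled through positive constants $\rho$ and $\beta$. Nie et al. [11] and Wu et al. [17] generalized it, and Liu et al. [10] treated a parametric version with a maximal monotone mapping. The hypotheses of [10, Theorems 3.4 and 3.5] make the single-valued part $\mu$-strongly monotone and $L$-Lipschitz continuous. Existence, uniqueness, convergence, and sensitivity are then derived from the contraction principle when $\max\{\rho,\beta\}<2\mu/L^2$.

Later, Chang et al. [7] considered relaxed cocoercive mappings, Ceng et al. [5] allowed two different cocoercive mappings, and Verma [16] studied sensitivity for relaxed cocoercive inclusions. These works also rest on contractive or nonexpansive estimates. The composition rules of Bartz et al. [3, Proposition 2.5 and Theorem 2.7] admit expansive factors, but when applied to the fixed point mapping of [10] they still require $\max\{\rho,\beta\}<4\mu/L^2$.

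In this paper we find the exact range of $(\rho,\beta)$ for the class of $\mu$-strongly monotone, $L$-Lipschitz continuous mappings with $\mu<L$, in dimension at least two. Every $\rho<4\mu/(L^2-\mu^2)$ is admissible if $\beta$ is small. Our main concern is the boundary of the range, where the linear estimates degenerate. We prove that the solution remains unique there, and we determine the optimal Hölder exponent of its dependence on the parameter. To our knowledge, neither the range nor this boundary behavior has been described before.

Several of our tools come from elsewhere. Representing increments by complex quotients is the idea of the scaled relative graph of Ryu et al. [13], which Chaffey et al. [6] applied to feedback loops. Diagonal weights for cyclic systems were used by Arcak and Sontag [1]. Our boundary estimate is suggested by Kovalev's theorem [9] that nonconstant delta-monotone mappings are quasisymmetric, and by the extremal role of radial stretchings in quasiconformal theory [2]. The algorithm is Tseng's splitting [14], and the example without solutions uses a fixed point free mapping of the kind introduced by Kakutani [8].

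## 2. Preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space and the parameter $\lambda$ ranges over an open set $G\subseteq H$. We are given $S,T:H\times G\to H$ and $M:H\times G\to2^H$, with every $M(\cdot,\lambda)$ maximal monotone. Put $A=S-T$ and $J_\rho^{\lambda}=(I+\rho M(\cdot,\lambda))^{-1}$. For $\rho,\beta>0$ and $f,g\in H$, the problem of [10] asks for $x,y\in H$ with

$$
\begin{aligned}
0&\in\rho(A(y,\lambda)-f)+x-y+\rho M(x,\lambda),\\
0&\in\beta(A(x,\lambda)-g)+y-x+\beta M(y,\lambda).
\end{aligned}\tag{2.1}
$$

We omit $\lambda$ while it is fixed. If $M$ is the normal cone mapping $N_K$ of a closed convex set $K$, then (2.1) is the system of [17]. If also $T=0$ and $f=g=0$, it is the system of [15].

*Definition 2.1.* Let $0<\mu<L$. The class $\mathcal A(\mu,L)$ consists of all $A:H\to H$ such that

$$\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2,\qquad\|Ax-Ay\|\le L\|x-y\|\qquad\forall x,y\in H.$$

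In the notation of [10], the hypotheses of Theorem 3.4 there give $A(\cdot,\lambda)\in\mathcal A(b-a,s+t)$, and those of Theorem 3.5 give $A(\cdot,\lambda)\in\mathcal A(a-b,s+t)$.

Our results are expressed through

$$\Delta=4\mu(\rho+\beta)-L^2(\rho+\beta)^2+\mu^2(\rho-\beta)^2,\qquad\delta=\sqrt{\frac{L-\mu}{2L}},\qquad p=\frac{1+\delta}{1-\delta}.\tag{2.2}$$

We regard $\mathbb C$, and any complex Hilbert space, as a real Hilbert space. Put $k=\sqrt{L^2-\mu^2}$ and $z=\mu+ik=Le^{i\omega}$, so that $0<\omega<\pi/2$ and $\delta=\sin(\omega/2)$. Set

$$\Omega=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge\mu,\ |\zeta|\le L\},\qquad\Sigma=\{re^{i\gamma}:r\ge0,\ |\gamma|\le\omega/2\},\qquad\nu=-ie^{i\omega/2}.$$

A mapping of $\mathbb C$ belongs to $\mathcal A(\mu,L)$ exactly when its difference quotients lie in $\Omega$. For $\zeta\in\Omega\setminus\{z\}$ we have $\operatorname{Re}(\zeta-z)\ge0\ge\operatorname{Re}(\bar z(\zeta-z))$. Hence

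$$-\pi/2\le\arg(\zeta-z)\le\omega-\pi/2,\qquad\text{that is,}\qquad\bar\nu(\Omega-z)\subseteq\Sigma.\tag{2.3}$$

Write $1-\rho z=\theta_1e^{-i\psi_1}$ and $1-\beta z=\theta_2e^{-i\psi_2}$ with $\theta_j>0$. Both numbers are positive combinations of $1$ and $-z$, so we may take $0<\psi_j<\pi-\omega$. Define

$$\theta=\theta_1\theta_2,\qquad\alpha=\sqrt{\theta_2/\theta_1},\qquad\varphi_0=\frac{\psi_1+\psi_2}2,\qquad\kappa=\sqrt\theta\,\cos\frac{\psi_1-\psi_2}2>0.$$

Here $\theta$ is the constant of [10, (3.10)]. These definitions give

$$\alpha(1-\rho z)+\alpha^{-1}(1-\beta z)=2\kappa e^{-i\varphi_0}.\tag{2.4}$$

Let $q=(1-\rho z)(1-\beta\bar z)=1-\mu(\rho+\beta)+L^2\rho\beta+ik(\beta-\rho)$. Then $\kappa=\operatorname{Re}\sqrt q$ for the principal root, so $2\kappa^2=|q|+\operatorname{Re}q$ and

$$\Delta=4\mu(\rho+\beta)-4L^2\rho\beta-k^2(\rho-\beta)^2=(2-\operatorname{Re}q)^2-|q|^2=2(1-\kappa^2)(2+|q|-\operatorname{Re}q).$$

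Consequently,

$$\operatorname{sign}\Delta=\operatorname{sign}(1-\kappa),\qquad\Delta\ge0\ \Longrightarrow\ \frac1\rho+\frac1\beta\ge\frac{L^2}\mu>L.\tag{2.5}$$

**LEMMA 2.2** ([4, Chapter II], [12, Theorem 3]). *The following hold in a real Hilbert space.*

*(a) The sum of a maximal monotone mapping and an everywhere defined, monotone, Lipschitz continuous mapping is maximal monotone.*

*(b) A maximal monotone mapping $N$ is surjective if, for some $w$, $\langle m,w'-w\rangle/\|w'\|\to\infty$ as $\|w'\|\to\infty$ with $m\in Nw'$.*

*(c) If $K$ is nonempty, closed, and convex, and $M_0$ is single-valued, monotone, and continuous on $K$, then $M_0+N_K$ is maximal monotone.*

We also need a standard fact about sequences.

**LEMMA 2.3.** *Let $\chi:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. Let $a_n\in[0,1]$ and $r_n,b_n,c_n\ge0$ satisfy $\sum a_n=\infty$, $b_n\to0$, $\sum c_n<\infty$, and*

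$$r_{n+1}\le r_n-a_n\chi(r_n)+a_nb_n+c_n.$$

*Then $r_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $n_0$ such that $b_n\le\min\{\varepsilon,\chi(\varepsilon)/2\}$ for $n\ge n_0$ and $\sum_{n\ge n_0}c_n\le\varepsilon$. Let $n\ge n_0$. If $r_n\ge\varepsilon$, then $r_{n+1}\le r_n-a_n\chi(\varepsilon)/2+c_n$, so $r_n<\varepsilon$ occurs infinitely often. If $r_n<\varepsilon$, then $r_{n+1}\le2\varepsilon+c_n$. Summing from the most recent such index gives $\limsup r_n\le3\varepsilon$. □

## 3. Main results

We first prove solvability, convergence, and sensitivity for $\Delta\ge0$, and then show that the range and the exponent are optimal. Up to the end of the proof of Theorem 3.5, the letters $c$ and $C$ denote positive constants that depend only on $\mu,L,\rho,\beta$.

Let $X$ be $H\times H$ with the inner product $\langle(u,v),(u',v')\rangle_X=\alpha\langle u,u'\rangle+\alpha^{-1}\langle v,v'\rangle$. Define

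$$B(x,y)=\bigl(x-y+\rho(Ay-f),\ y-x+\beta(Ax-g)\bigr),\qquad\mathbf M(x,y)=\rho Mx\times\beta My.$$

**LEMMA 3.1.** *Let $A\in\mathcal A(\mu,L)$. Then $\mathbf M$ is maximal monotone on $X$, and $B$ is $(1+\sqrt\theta)$-Lipschitz continuous on $X$. A pair $w=(x,y)$ solves (2.1) if and only if $0\in Bw+\mathbf Mw$, and in that case*

$$\Bigl(\frac1\rho+\frac1\beta-L\Bigr)\|x-y\|\le\|f-g\|.\tag{3.1}$$

*Proof.* The equivalence is immediate. The mapping $\mathbf M$ is monotone, and it is maximal because $(I+\tau\mathbf M)^{-1}=J_{\tau\rho}\times J_{\tau\beta}$ is everywhere defined for $\tau>0$.

Since $\theta_1^2=1-2\mu\rho+L^2\rho^2$, the mapping $I-\rho A$ is $\theta_1$-Lipschitz continuous. Likewise $I-\beta A$ is $\theta_2$-Lipschitz continuous. The identity

$$\alpha\theta_1^2\|v\|^2+\alpha^{-1}\theta_2^2\|u\|^2=\theta\|(u,v)\|_X^2$$

shows that $I-B$ is $\sqrt\theta$-Lipschitz continuous.

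A solution satisfies $f-Ay-(x-y)/\rho\in Mx$ and $g-Ax+(x-y)/\beta\in My$. The monotonicity of $M$ gives

$$(1/\rho+1/\beta)\|x-y\|^2\le\langle f-g+Ax-Ay,\,x-y\rangle,$$

which implies (3.1). □

The next lemma says that a single difference quotient close to a corner of $\Omega$ controls the mapping at all larger scales.

**LEMMA 3.2.** *Let $F:\mathbb C\to\mathbb C$ belong to $\mathcal A(\mu,L)$, let $v\ne0$, and put*

$$\zeta=\frac{F(v/2)-F(-v/2)}v,\qquad[F]_R=\frac1{2\pi R}\int_0^{2\pi}e^{-i\gamma}F(Re^{i\gamma})\,d\gamma.$$

*Then, for $R\ge|v|/2$,*

$$\bigl|[F]_R-z\bigr|\le\frac2{\cos^2\omega}\Bigl(\frac{2R}{|v|}\Bigr)^{p-1}|\zeta-z|.\tag{3.2}$$

*The same inequality holds with $\bar z$ in place of $z$.*

*Proof.* By (2.3), the difference quotients of $E(h)=\bar\nu(F(h)-zh)$ lie in $\Sigma$. Put $m(r)=r\operatorname{Re}[E]_r$. We claim that $r^{-p}m(r)$ is nonincreasing. Since $\Sigma$ is closed and convex, mollification preserves the condition on difference quotients. It therefore suffices to prove the claim for smooth $E$.

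Fix $h=re^{i\gamma}$. For $|\xi|=1$, the number

$$D(\xi)=\bar\xi\,E'(h)[\xi]=\partial E(h)+\bar\partial E(h)\,\bar\xi^{\,2}$$

is a limit of difference quotients and so lies in $\Sigma$. Thus $\Sigma$ contains the circle with center $\partial E$ and radius $|\bar\partial E|$. The distances from the center to the two lines bounding $\Sigma$ are $\delta\operatorname{Re}\partial E\pm\cos(\omega/2)\operatorname{Im}\partial E$. Hence $|\bar\partial E|\le\delta\operatorname{Re}\partial E$, and

$$\operatorname{Re}D(e^{i\gamma})\le(1+\delta)\operatorname{Re}\partial E\le p\operatorname{Re}D(ie^{i\gamma}).$$

The mean over $\gamma$ of the left side is $m'(r)$. Since $D(ie^{i\gamma})=-ir^{-1}e^{-i\gamma}\partial_\gamma E(re^{i\gamma})$, integration by parts shows that the mean of $\operatorname{Re}D(ie^{i\gamma})$ is $m(r)/r$. Therefore $m'(r)\le pm(r)/r$, which proves the claim.

Now let $r_0=|v|/2$ and $|h|=r_0$. The vectors $h+v/2$ and $v/2-h$ are orthogonal. So the angle between $E(h)-E(-v/2)$ and $E(v/2)-E(h)$, when both are nonzero, lies in $[\pi/2-\omega,\pi/2+\omega]$. Their sum has modulus $|v||\zeta-z|$, and in all cases

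$$|E(h)-E(-v/2)|\cos\omega\le|v||\zeta-z|.$$

Subtracting a constant from $E$ does not change $m$, so $m(r_0)\le2r_0|\zeta-z|/\cos\omega$.

Finally, $[E]_R=\bar\nu([F]_R-z)$ is the mean of $(E(h)-E(-h))/(2h)$ over $|h|=R$, so it lies in $\Sigma$. It follows that

$$\bigl|[F]_R-z\bigr|\cos\omega\le\frac{m(R)}R\le\Bigl(\frac R{r_0}\Bigr)^{p-1}\frac{m(r_0)}{r_0},$$

which gives (3.2). For the last assertion, apply (3.2) to $h\mapsto\overline{F(\bar h)}$ and $\bar v$. □

**LEMMA 3.3.** *Let $A\in\mathcal A(\mu,L)$. For distinct $w=(x,y)$ and $w'=(x',y')$ in $X$, put $r=\|w-w'\|_X$ and $Q=\langle Bw-Bw',w-w'\rangle_X$.*

*(a) If $\Delta>0$, then $Q\ge(1-\kappa)r^2$.*

*(b) If $\Delta=0$, then $Q\ge c\,r^{p+1}/(r+\|x-y\|)^{p-1}$.*

*Proof.* Put $u=x-x'$ and $v=y-y'$. If $u=0$ or $v=0$, then $Q=r^2$, so suppose that both are nonzero. We may assume $\dim H\ge2$, since otherwise we can pass to $H\oplus\mathbb R$ and $A\oplus\mu I$.

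Let $P$ be the orthogonal projection onto a two-dimensional subspace containing $u$ and $v$. Identify this subspace isometrically with $\mathbb C$ so that $v=|v|$ and $u=|u|e^{-i\varphi}$ with $0\le\varphi\le\pi$. The mappings

$$F_1(h)=PA\Bigl(\frac{y+y'}2+h\Bigr),\qquad F_2(h)=PA\Bigl(\frac{x+x'}2+h\Bigr)$$

of $\mathbb C$ belong to $\mathcal A(\mu,L)$. Hence $P(Ay-Ay')=\zeta_1v$ and $P(Ax-Ax')=\bar\zeta_2u$ for some $\zeta_1,\zeta_2\in\Omega$. Put $U=\sqrt\alpha\,|u|$ and $V=|v|/\sqrt\alpha$, so that $r^2=U^2+V^2$. Expanding $Q$ gives

$$Q=U^2+V^2-2\kappa UV+\Gamma UV,\tag{3.3}$$

where

$$\Gamma=2\kappa-\operatorname{Re}\bigl(e^{i\varphi}[\alpha(1-\rho\zeta_1)+\alpha^{-1}(1-\beta\zeta_2)]\bigr).$$

We claim that

$$\Gamma\ge c\,(|\zeta_1-z|+|\zeta_2-z|).\tag{3.4}$$

Note that the sum in parentheses is at most $4L$. If $\varphi\ge\pi-\omega$, then

$$\operatorname{Re}(e^{i\varphi}(1-\rho\zeta_1))\le-\cos\omega+\rho L=\operatorname{Re}(e^{i(\pi-\omega)}(1-\rho z)),$$

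and similarly for $\beta$ and $\zeta_2$. By (2.4), $\Gamma\ge2\kappa(1-\cos(\pi-\omega-\varphi_0))>0$, and (3.4) follows.

If $\varphi\le\pi-\omega$, then (2.3) gives $\operatorname{Re}(e^{i\varphi}(\zeta_j-z))\ge\ell(\varphi)|\zeta_j-z|$, where $\ell(\varphi)=\min\{\sin\varphi,\sin(\varphi+\omega)\}\ge0$. By (2.4),

$$\Gamma\ge2\kappa(1-\cos(\varphi-\varphi_0))+\ell(\varphi)\bigl(\alpha\rho|\zeta_1-z|+\alpha^{-1}\beta|\zeta_2-z|\bigr).$$

Since $0<\varphi_0<\pi-\omega$, the function $1-\cos(\varphi-\varphi_0)+\ell(\varphi)$ has a positive minimum on $[0,\pi-\omega]$. This proves (3.4). In particular $\Gamma\ge0$, and (a) follows from (3.3).

Now let $\Delta=0$, so that $\kappa=1$ and $Q=(U-V)^2+\Gamma UV$. If $\min\{U,V\}\le\frac12\max\{U,V\}$, then $Q\ge r^2/8$ and (b) holds. Otherwise $|u|,|v|\ge cr$.

Put $d_0=\|x-y\|+|u|+|v|$. Because $F_1$ and $F_2$ come from the same mapping $A$, we have $|F_1-F_2|\le Ld_0$ everywhere. Choose $R=(1+L/k)d_0$. Then $|[F_1]_R-[F_2]_R|\le Ld_0/R\le k$, whereas $|z-\bar z|=2k$. Lemma 3.2 therefore yields

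$$k\le\bigl|[F_1]_R-z\bigr|+\bigl|[F_2]_R-\bar z\bigr|\le C(R/r)^{p-1}(|\zeta_1-z|+|\zeta_2-z|).$$

By (3.4), $Q\ge\Gamma UV\ge cr^2(r/R)^{p-1}$. Since $R\le C(r+\|x-y\|)$, this proves (b). □

Lemma 3.3 allows us to apply Tseng's splitting [14] in $X$. The weight $\alpha$ does not enter the iteration.

*Algorithm 3.4.* Fix $0<\tau<1/(1+\sqrt\theta)$ and $w_0\in H\times H$. For $n\ge0$ compute

$$
\begin{aligned}
\tilde w_n&=(J_{\tau\rho}\times J_{\tau\beta})(w_n-\tau Bw_n),\\
\hat w_n&=\tilde w_n-\tau(B\tilde w_n-Bw_n),\\
w_{n+1}&=(1-a_n)w_n+a_n(\hat w_n+u_n)+v_n,
\end{aligned}
$$

where $a_n\in[0,1]$, $\sum a_n=\infty$, and the errors $u_n,v_n\in X$ satisfy $\|u_n\|_X\to0$ and $\sum\|v_n\|_X<\infty$.

**THEOREM 3.5.** *Assume that $A(\cdot,\lambda)\in\mathcal A(\mu,L)$ for all $\lambda\in G$ and that $\Delta\ge0$, that is,*

$$L^2(\rho+\beta)^2-\mu^2(\rho-\beta)^2\le4\mu(\rho+\beta).\tag{3.5}$$

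*Let $f,g\in H$. Put $d=0$ if $\Delta>0$, and $d=\|f-g\|$ if $\Delta=0$.*

*(a) For each $\lambda\in G$, the system (2.1) has exactly one solution $w(\lambda)=(x(\lambda),y(\lambda))$.*

*(b) The sequence $\{w_n\}$ of Algorithm 3.4 converges strongly to $w(\lambda)$. If $a_n=1$ and $u_n=v_n=0$ for all $n$, the error decreases geometrically when $d=0$ and is $O(n^{-1/(p-1)})$ when $d>0$.*

*(c) Let $\lambda,\bar\lambda\in G$ and $(x,y)=w(\bar\lambda)$. Put*

$$\xi=y+\rho(f-A(y,\bar\lambda)),\qquad\xi'=y+\rho(g-A(x,\bar\lambda))+\frac\rho\beta(x-y),$$

$$\varepsilon=\|J_\rho^\lambda\xi-J_\rho^{\bar\lambda}\xi\|+\|J_\rho^\lambda\xi'-J_\rho^{\bar\lambda}\xi'\|+\|A(x,\lambda)-A(x,\bar\lambda)\|+\|A(y,\lambda)-A(y,\bar\lambda)\|.$$

*Then, with $C$ depending only on $\mu,L,\rho,\beta$,*

$$\|w(\lambda)-w(\bar\lambda)\|_X\le C\bigl(\varepsilon+d^{1-1/p}\varepsilon^{1/p}\bigr).\tag{3.6}$$

*In particular, $w$ is continuous if $A(h,\lambda)$ and $J_\rho^\lambda h$ are continuous in $\lambda$ for each $h\in H$. If they are uniformly continuous in $\lambda$, uniformly in $h$, then $w$ is uniformly continuous. If they are Lipschitz continuous in $\lambda$, uniformly in $h$, then $w$ is Lipschitz continuous when $d=0$ and locally Hölder continuous with exponent $1/p$ when $d>0$.*

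*Proof.* By Lemmas 2.2(a), 3.1, and 3.3, the mapping $B+\mathbf M$ is maximal monotone on $X$. Fix a point $w=(x,y)$ of its domain. Lemma 3.3 gives $Q\ge cr^2$ whenever $r\ge\|x-y\|$, so Lemma 2.2(b) applies. Hence (2.1) has a solution.

Put $\Phi(r)=r^{p+1}/(r+d)^{p-1}$ for $r>0$, and $\Phi(0)=0$. If $w=(x,y)$ is a solution, then $\|x-y\|\le C\|f-g\|$ by (2.5) and (3.1). Lemma 3.3 now gives

$$\langle m,w'-w\rangle_X\ge c\,\Phi(\|w'-w\|_X)\qquad\text{whenever }m\in(B+\mathbf M)w'.\tag{3.7}$$

Taking $m=0$ proves uniqueness, and (a) follows.

Next we prove (b). Put $r_n=\|w_n-w\|_X$. By construction, $(w_n-\hat w_n)/\tau\in(B+\mathbf M)\tilde w_n$. From (3.7) and Lemma 3.1 we obtain

$$
\begin{aligned}
\|\hat w_n-w\|_X^2&=r_n^2-\|w_n-\tilde w_n\|_X^2+\|\hat w_n-\tilde w_n\|_X^2-2\langle w_n-\hat w_n,\tilde w_n-w\rangle_X\\
&\le r_n^2-\bigl(1-\tau^2(1+\sqrt\theta)^2\bigr)\|w_n-\tilde w_n\|_X^2-2\tau c\,\Phi(\|\tilde w_n-w\|_X).
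\end{aligned}
$$

One of the last two norms is at least $r_n/2$. Moreover, $\Phi$ is increasing, $\Phi(r)\le r^2$, and $\Phi(r/2)\ge2^{-p-1}\Phi(r)$. Hence $\|\hat w_n-w\|_X^2\le r_n^2-2c_1\Phi(r_n)$ for some $c_1>0$ independent of $n$. With $\chi(r)=c_1r^p/(r+d)^{p-1}$ and $\chi(0)=0$, it follows that $\|\hat w_n-w\|_X\le r_n-\chi(r_n)$. Therefore

$$r_{n+1}\le r_n-a_n\chi(r_n)+a_n\|u_n\|_X+\|v_n\|_X,$$

and $r_n\to0$ by Lemma 2.3.

Suppose that $a_n=1$ and the errors vanish. If $d=0$, then $r_{n+1}\le(1-c_1)r_n$. If $d>0$, then $r_{n+1}\le r_n-c_2r_n^p$ with $c_2=c_1(r_0+d)^{1-p}$. The convexity of $r\mapsto r^{1-p}$ gives $r_{n+1}^{1-p}\ge r_n^{1-p}+(p-1)c_2$ as long as $r_{n+1}>0$. This proves the stated rates.

To prove (c), put $x'=J_\rho^\lambda\xi$ and $y'=J_\rho^\lambda\xi'$. The system (2.1) at $\bar\lambda$ says that $x=J_\rho^{\bar\lambda}\xi$ and $y=J_\rho^{\bar\lambda}\xi'$. Thus $\|x'-x\|+\|y'-y\|\le\varepsilon$. Form $B$ and $\mathbf M$ at the parameter $\lambda$. Since $(\xi-x')/\rho\in M(x',\lambda)$ and $(\xi'-y')/\rho\in M(y',\lambda)$, the set $(B+\mathbf M)(x',y')$ contains $m=(m_1,m_2)$, where

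$$
\begin{aligned}
m_1&=y-y'+\rho\bigl(A(y',\lambda)-A(y,\bar\lambda)\bigr),\\
m_2&=x-x'+(1-\beta/\rho)(y'-y)+\beta\bigl(A(x',\lambda)-A(x,\bar\lambda)\bigr).
\end{aligned}
$$

Hence $\|m\|_X\le C\varepsilon$. For $r=\|(x',y')-w(\lambda)\|_X$, inequality (3.7) yields $r^p\le C\varepsilon(r+d)^{p-1}$. This gives $r\le C\varepsilon$ if $r\ge d$, and $r\le Cd^{1-1/p}\varepsilon^{1/p}$ if $r<d$. The triangle inequality proves (3.6), and the remaining assertions follow from it. □

*Remark 3.6.* The condition $\max\{\rho,\beta\}<2\mu/L^2$ implies $\kappa^2\le\theta<1$, and so $\Delta>0$. Thus Theorem 3.5 contains the existence, uniqueness, and sensitivity assertions of [10, Theorems 3.4 and 3.5]. For continuity of the solution, it also replaces the uniform Lipschitz condition [10, (3.8)] on the resolvents by pointwise continuity.

The algorithm of [10] cannot be kept on the larger range. Take $H=\mathbb C$, $Ah=(1+i)h$, $M=0$, $f=g=0$, $\rho=3$, and $\beta=1/10$. Then $\mu=1$, $L=\sqrt2$, and $\Delta=1.59$. The fixed point mapping of [10] is multiplication by a number of modulus $\sqrt{10.66}$. Its iterates, which are a case of [10, Algorithm 3.3], diverge from every nonzero starting point.

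Our examples need a mapping that turns one way near $y$ and the opposite way near $x$. Put $\mu_0=(\mu+L)/2$.

**LEMMA 3.7.** *Let $H$ be a complex Hilbert space, and let $\zeta_0$ be either $z$ or an interior point of $\Omega$. There are $R>1$ and $\zeta:[0,1]\to\Omega$ with the following properties.*

*(a) If $\zeta_0$ is an interior point, then $\zeta\equiv\zeta_0$. If $\zeta_0=z$, then $|\zeta(r)-z|\le r^{p-1}$.*

*(b) For each $x_0\in H$ with $\|x_0\|=3R$, there is $A\in\mathcal A(\mu,L)$ such that*

$$Ah=\zeta(\|h\|)h,\qquad A(x_0+h)=\mu_0x_0+\overline{\zeta(\|h\|)}\,h\qquad(\|h\|\le1).$$

*Proof.* Consider a mapping $h\mapsto\zeta(\|h\|)h$ at a point with $\|h\|=r>0$ where $\zeta$ is differentiable. On the complex line through $h$, with basis $h/r$, its derivative is

$$\xi\mapsto(\zeta+r\zeta'/2)\xi+(r\zeta'/2)\bar\xi.$$

On the orthogonal complement of that line, the derivative is multiplication by $\zeta$. So the derivative belongs to $\mathcal A(\mu,L)$ provided that

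$$\text{the closed disc with center }\zeta+r\zeta'/2\text{ and radius }r|\zeta'|/2\text{ lies in }\Omega.\tag{3.8}$$

This is clear for a constant $\zeta$. If $\zeta_0=z$, take

$$\zeta(r)=z+\nu s(r),\qquad s(r)=\frac{r^{p-1}}{1+\Lambda r^{p-1}},\qquad\Lambda=\frac1{2L\delta(1-\delta)^2}.$$

For $t\ge0$ we have

$$\operatorname{Re}(z+t\nu)=\mu+\delta t,\qquad|z+t\nu|=\sqrt{L^2-2L\delta t+t^2}\le L-\delta t+\frac{t^2}{2L}.\tag{3.9}$$

Since $rs'=(p-1)s(1-\Lambda s)$, the disc in (3.8) has radius $\varrho=\delta s(1-\Lambda s)/(1-\delta)$ and center $z+t\nu$, where $t=s+\varrho\le s/(1-\delta)$. Now $\delta t-\varrho=\delta\Lambda s^2\ge t^2/(2L)$, so (3.9) gives (3.8). Also $0<s(1)<2L\delta$, so $\zeta(1)$ is an interior point of $\Omega$ by (3.9).

In both cases, extend $\zeta$ by

$$\zeta(r)=\zeta(1)+(\mu_0-\zeta(1))\frac{\log r}{\log R}\quad(1\le r\le R),\qquad\zeta(r)=\mu_0\quad(r\ge R).$$

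The segment from $\zeta(1)$ to $\mu_0$ is a compact subset of the interior of $\Omega$, and $r|\zeta'|\le2L/\log R$ on $(1,R)$. Hence (3.8) holds there for large $R$. By symmetry it also holds for $\bar\zeta$. Define

$$Ah=\mu_0h+\bigl(\zeta(\|h\|)-\mu_0\bigr)h+\bigl(\overline{\zeta(\|h-x_0\|)}-\mu_0\bigr)(h-x_0).$$

The last two terms have disjoint supports. Thus $A$ is continuous, and on each line segment it has a derivative in $\mathcal A(\mu,L)$ at all but finitely many points. Integration along segments gives $A\in\mathcal A(\mu,L)$. □

**THEOREM 3.8.** *Let $0<\mu<L$, let $\rho,\beta>0$, and let $\dim H\ge2$.*

*(a) If $\Delta<0$, there are $A\in\mathcal A(\mu,L)$, a closed convex set $K$, and $f,g\in H$ such that (2.1) with $M=N_K$ has infinitely many solutions.*

*(b) If $\Delta=0$, there are $A\in\mathcal A(\mu,L)$, a closed convex set $K$, and $f,g\in H$ such that the solution of (2.1) with $G=H$, $A(h,\lambda)=Ah-\lambda$, and $M=N_K$ satisfies*

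$$\limsup_{\lambda\to0}\frac{\|y(\lambda)-y(0)\|}{\|\lambda\|^{1/p}}>0.$$

*(c) If $\Delta<0$ and $\dim H=\infty$, there are $A\in\mathcal A(\mu,L)$, a maximal monotone $M$, and $f,g\in H$ such that (2.1) has no solution.*

*Proof.* For (a) and (b) it suffices to treat $H=\mathbb C$. In $\mathbb C\oplus H'$ one then uses $A\oplus\mu I$ and $K\times H'$. For $\zeta_0\in\Omega$ put

$$\ell_1(\varphi)=\operatorname{Re}(e^{i\varphi}(1-\rho\zeta_0)),\qquad\ell_2(\varphi)=\operatorname{Re}(e^{i\varphi}(1-\beta\zeta_0)).$$

For $\zeta_0=z$ and $\varphi=\varphi_0$, both numbers are positive and their product is $\kappa^2$. If $\Delta=0$, we make this choice.

If $\Delta<0$, choose an interior point $\zeta_0$ so close to $z$ that $\ell_1(\varphi_0)$ and $\ell_2(\varphi_0)$ are positive with product greater than $1$. As $\varphi$ increases from $\varphi_0$, one factor eventually vanishes, and before that happens the product takes the value $1$.

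In both cases we have $\varphi$ with $\ell_1(\varphi)>0$ and $\ell_1(\varphi)\ell_2(\varphi)=1$. For $u=\ell_1(\varphi)e^{-i\varphi}$, this gives

$$u-(1-\rho\zeta_0)\perp u,\qquad1-(1-\beta\bar\zeta_0)u\perp1.\tag{3.10}$$

Take $\zeta$ and $A$ from Lemma 3.7, with $x_0\notin\mathbb R\cup\mathbb Ru$. Choose unit vectors $n_1\perp u$ and $n_2\perp1$ with $\langle n_1,x_0\rangle>0>\langle n_2,x_0\rangle$. Put

$$K=\{h:\langle h-x_0,n_1\rangle\le0,\ \langle h,n_2\rangle\le0\},\qquad f=\frac{x_0}\rho+n_1,\qquad g=\mu_0x_0-\frac{x_0}\beta+n_2.$$

For small $t\ge0$, the points $x_t=x_0+tu$ and $y_t=t$ lie in $K$, with $N_K(x_t)=[0,\infty)n_1$ and $N_K(y_t)=[0,\infty)n_2$. They solve (2.1) for the mapping $A-\lambda$ exactly when

$$
\begin{aligned}
n_1-\frac t\rho\bigl(u-(1-\rho\zeta_0)\bigr)+\bigl[\lambda-t(\zeta(t)-\zeta_0)\bigr]&\in[0,\infty)n_1,\\
n_2-\frac t\beta\bigl(1-(1-\beta\bar\zeta_0)u\bigr)+\bigl[\lambda-t\bigl(\overline{\zeta(t|u|)}-\bar\zeta_0\bigr)u\bigr]&\in[0,\infty)n_2.
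\end{aligned}
$$

By (3.10), these inclusions hold for small $t$ and $\lambda$ provided that the first square bracket is orthogonal to $u$ and the second is orthogonal to $1$.

If $\Delta<0$, both brackets vanish for $\lambda=0$, which proves (a). If $\Delta=0$, then $u$ and $1$ are linearly independent over $\mathbb R$, because $0<\varphi_0<\pi$. The two orthogonality conditions therefore determine $\lambda=\lambda_t$, and $|\lambda_t|=O(t^p)$ by Lemma 3.7(a). By Theorem 3.5(a), $y(\lambda_t)=t$ and $y(0)=0$. In particular $\lambda_t\ne0$ for small $t>0$, and (b) follows.

We turn to (c). Since $\dim H=\infty$, we may regard $H$ as a complex Hilbert space. As $\operatorname{Re}\sqrt q=\kappa>1$, there are an interior point $\zeta_0$ of $\Omega$ and $\sigma\in\mathbb C$ with

$$\sigma^2=(1-\rho\zeta_0)(1-\beta\bar\zeta_0),\qquad\operatorname{Re}\sigma>1.$$

Interchanging $(x,\rho,f)$ with $(y,\beta,g)$ preserves (2.1) and conjugates $\sigma$. We may therefore assume that $|1-\beta\bar\zeta_0|\le|\sigma|$.

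Take $A$ and $x_0$ from Lemma 3.7. Let $H_0$ be the orthogonal complement of $\mathbb Cx_0$, let $D$ be its closed unit ball, and let $\{e_n\}_{n\ge1}$ be an orthonormal sequence in $H_0$. The mapping

$$\Psi h=(1-\|h\|)e_1+\sum_{n\ge1}\langle h,e_n\rangle e_{n+1}$$

is Lipschitz continuous and sends $D$ into $D$. A fixed point would lie in the closed real span of the $e_n$ and have all coordinates equal, so it would be $0$. Since $\Psi0=e_1$, there is no fixed point.

For small $\eta>0$, the mappings

$$M_1h=\rho^{-1}\bigl((\sigma-1)h+\eta(h-\Psi h)\bigr),\qquad M_2h=\beta^{-1}(\sigma-1)h$$

from $D$ to $H_0$ are Lipschitz continuous and $\gamma$-strongly monotone for some $\gamma>0$. On $K=\{h+tx_0:h\in D,\ 0\le t\le1\}$ define

$$M_0(h+tx_0)=tM_1h+(1-t)M_2h+\Lambda_1tx_0.$$

The inner product of an increment of $M_0$ with the increment of its argument is at least

$$\gamma\|h-h'\|^2-\sup_D\|M_1-M_2\|\,|t-t'|\,\|h-h'\|+\Lambda_1\|x_0\|^2|t-t'|^2.$$

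This is nonnegative for large $\Lambda_1$. By Lemma 2.2(c), $M=M_0+N_K$ is then maximal monotone.

Put $f=-g=\Lambda_2x_0$, and suppose that $(x,y)$ solves (2.1). Then $x,y\in K$ and

$$f-\frac{x-y}\rho-Ay-M_0x\in N_K(x),\qquad g-\frac{y-x}\beta-Ax-M_0y\in N_K(y).$$

All terms on the left other than $f$ and $g$ are bounded on $K\times K$. We can thus fix $\Lambda_2$ so large that the first vector has positive inner product with $x_0$ and the second has negative inner product with $x_0$. This forces $x=x_0+h$ and $y=h'$ with $h,h'\in D$. Projecting onto $H_0$ gives

$$(1-\rho\zeta_0)h'-\sigma h+\eta(\Psi h-h)\in N_D(h),\qquad(1-\beta\bar\zeta_0)h-\sigma h'\in N_D(h').$$

The point $h''=(1-\beta\bar\zeta_0)h/\sigma$ lies in $D$. Testing the second inclusion with $h''$ gives $\operatorname{Re}\sigma\,\|h''-h'\|^2\le0$, so $h'=h''$. The first inclusion now reads $\eta(\Psi h-h)\in N_D(h)$. Testing it with $\Psi h\in D$ gives $\Psi h=h$, a contradiction. □

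Finally, we show that the threshold is different if $f=g$, or if only existence in finite dimensions is required.

**THEOREM 3.9.** *Let $0<\mu<L$ and $\rho,\beta>0$. Statements (a) and (b) below are equivalent. If $\dim H<\infty$, they are also equivalent to (c).*

*(a) $1/\rho+1/\beta>L$.*

*(b) The system (2.1) has exactly one solution for all $A\in\mathcal A(\mu,L)$, all maximal monotone $M$, and all $f=g$.*

*(c) The system (2.1) has a solution for all $A\in\mathcal A(\mu,L)$, all maximal monotone $M$, and all $f,g$.*

*Proof.* Assume (a). If $f=g$, then (3.1) forces $x=y$, and (2.1) becomes $f\in Ax+Mx$. This inclusion has exactly one solution by Lemma 2.2 and strong monotonicity, so (b) holds.

Let $\dim H<\infty$. For $0<t\le1$, the solutions of (2.1) with constants $t\rho,t\beta$ are the fixed points of

$$W_t(x,y)=\bigl(J_{t\rho}(y-t\rho(Ay-f)),\ J_{t\beta}(x-t\beta(Ax-g))\bigr),$$

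which is jointly continuous in $(t,x,y)$. By (3.1), the quotient $\|x-y\|/t$ is bounded over all these fixed points. Hence so is the element $f-(x-y)/(t\rho)+Ax-Ay$ of $(A+M)x$. Strong monotonicity then bounds $x$, and therefore $y$, uniformly in $t$. For small $t$, the mapping $W_t$ is a contraction in the unweighted product norm, so $I-W_t$ has Brouwer degree $1$ on large balls. Homotopy invariance gives a fixed point of $W_1$, and (c) holds.

If (a) fails, then $(\rho L-1)(\beta L-1)\ge1$. Choose $\gamma\ge0$ with $(1+\rho\gamma)(1+\beta\gamma)=(\rho L-1)(\beta L-1)$. For $A=LI$ and $M=\gamma I$, the system (2.1) is linear with a singular $2\times2$ coefficient matrix. Thus both (b) and (c) fail. □

*Remark 3.10.* Condition (3.5) is also optimal under the hypotheses of [10, Theorem 3.4], among conditions that involve only $\rho$, $\beta$, $\mu=b-a$, and $L=s+t$. Indeed, if $\Delta<0$, choose $\mu<\mu'<L'<L$ such that $\Delta$ remains negative for $(\mu',L')$, and take $A\in\mathcal A(\mu',L')$ from Theorem 3.8(a). Then $S=0$ and $T=-A$ satisfy those hypotheses on the mappings, with $a=\mu'-\mu$, $b=\mu'$, $s=L-L'$, and $t=L'$. We do not determine the best range for four separately prescribed constants $a,b,s,t$, and the optimality of the exponent $1/p$ refers to the class $\mathcal A(\mu,L)$.
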